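# Optimal Aggregation of Classifiers with Reproducible Boosting Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting map records the weight that a convex aggregate of local classifiers gives to each of $N$ areas of an image. We show that this map can be made reproducible with no linear independence assumption. For a Lipschitz, strongly convex loss and bounded local classes of linear dimension at most $V$, we construct an aggregate from $2n$ examples whose maps on two independent samples are at expected $\ell_1$-distance at most $\rho$, under every distribution. For $1/N\le\rho\le1$ and all $d$ at once, its expected risk exceeds that of the best $d$-term aggregate by at most a constant times

$$d\left(\frac Vn+\frac{\log^2N}{\rho^2n}\right).$$

For smooth losses and $\rho\le1/50$, this rate is minimax optimal when $N$ is large, $N\ge d^2$ and the rate is below $1/d$. The upper bound extends to local classes with a uniform entropy bound. The procedure is not computationally efficient.

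## 1 Introduction

We study when the coefficients of an aggregate classifier can be reproduced on new data. Koltchinskii, Martínez-Ramón and Posse [1] combine classifiers trained on separate areas of the brain and read the coefficients as a *boosting map* of the relevant areas. Their bound on the error of this map involves a measure $\gamma(d)$ of linear independence of the classifiers. They identify the case of large $\gamma(d)$, in which the map may be unstable, as the main obstacle to the method. They suggest selecting a good subset of classifiers or splitting them into nearly independent clusters.

We prove that neither step is needed, and we determine what a stable map costs. For a Lipschitz, strongly convex loss, one procedure gives a reproducible map and a sparse oracle inequality, assuming only a bound on the complexity of the local classes. The cost of reproducibility is added to the cost of training the local classifiers, and does not multiply it. If the optimal aggregate is sparse, the map also recovers the cluster weights of every clustering in which they are well determined, without knowing the clustering. For smooth losses and finite-dimensional classes, a matching lower bound gives the optimal rate of aggregation in the sense of [2], over the range stated in the abstract.

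Previous work treats accuracy or stability under other conditions. Exponential weighting has sparse oracle inequalities for arbitrary bounded dictionaries [3], but these do not control the coefficients. Entropy penalization does control them, with fast rates when the penalized population solution is itself approximately sparse [4]. Clustering methods require conditions on the clusters [5]. Bagging makes weights stable under the deletion of one observation [6].

Closest to our question is replicable learning [7], where two runs sharing a random seed must return the same output with high probability. For a finite class, the required sample size is roughly quadratic in the logarithm of its cardinality [8]; see [9] for the realizable case. This suggests a cost of $d^2\log^2N$ for $d$-term aggregates. We show that, for smooth losses, exact replication does have at least this cost, while reproducing the map costs $d\log^2N$. Our requirement is a version of the approximate replicability of [10], where agreement of predictions is studied. Agreement of predictions implies agreement of coefficients only through a quantity such as $\gamma(d)$.

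The construction averages nearly optimal sparse aggregates. It rewards two entropies: that of the averaging weights and that of the resulting map. The main step is a dimension-free stability bound in which the two penalty coefficients appear as a product.

## 2 Reproducible aggregation of classifiers

Let $(X,Y)\in S\times\{-1,1\}$ have distribution $P$, and let $\|\cdot\|$ be the $L_2(P)$-norm. Each area $j=1,\dots,N$, where $N\ge2$, has a nonempty class $\mathcal H_j$ of local classifiers with values in $[-1,1]$. An *aggregate* is a finite convex combination

$$f=\sum_i\alpha_ih_i,\qquad h_i\in\mathcal H_{j_i},$$

taken together with this representation. Its *boosting map* is the probability vector

$$w(f)_j:=\sum_{i:\,j_i=j}\alpha_i,\qquad j=1,\dots,N.$$

Let $\mathcal F_d$ be the set of aggregates with at most $d$ terms. The symmetric convex hull in [1] corresponds to the singleton classes $\{h_j\}$, $\{-h_j\}$ and $\{0\}$. Its signed coefficients are differences of entries of $w(f)$. Larger classes allow the local classifiers to be trained as part of the procedure.

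We use the conditions of [1] on the loss. The function $\ell$ is convex, decreasing and $L$-Lipschitz on $[-1,1]$, and there is $\Lambda>0$ such that

$$\frac{\ell(u)+\ell(v)}2-\ell\Big(\frac{u+v}2\Big)\ge\Lambda|u-v|^2,\qquad u,v\in[-1,1].$$

The exponential and logistic losses qualify. Write $(\ell\bullet f)(x,y):=\ell(yf(x))$ and $R(f):=P(\ell\bullet f)$. Then

$$\frac{R(f)+R(g)}2-R\Big(\frac{f+g}2\Big)\ge\Lambda\|f-g\|^2.\tag{1}$$

Fix a minimizer $g_d$ of $R$ over $\mathcal F_d$ and put $r_d:=R(g_d)$. Throughout, we assume that minima are attained and that suprema and minimizers are measurable, as is the case for finite classes. The letter $C$ denotes constants depending only on $L$ and $\Lambda$.

A procedure computes an aggregate $\hat f$ from $2n$ independent copies of $(X,Y)$. A prime denotes the same quantity computed from an independent sample. The procedure is *$\rho$-reproducible* at $P$ if

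$$\mathbb E\|w(\hat f)-w(\hat f')\|_1\le\rho.$$

We also need a measure of the difficulty of local training. Let $P_n$ be the empirical measure of $n$ examples, $D:=\{1,2,4,\dots\}$ and $A:=200$. For $\delta>0$, let $\xi$ be the smallest nonnegative random variable such that

$$|(P_n-P)(\ell\bullet f-\ell\bullet g_s)|\vee|(P_n-P)(f-g_s)^2|\le\frac\Lambda A\|f-g_s\|^2+k\delta+\xi\tag{2}$$

for all $s\le k$ in $D$ and all $f\in\mathcal F_k$. We call $\delta$ a *complexity bound* for $P$ if $\mathbb E\xi\le1/n$. Such bounds follow from standard empirical process inequalities and involve no relation between different areas.

**Proposition 1** *The number $\delta=C(\delta_0+n^{-1}\log N)$ is a complexity bound for every $P$ in each of the following cases.*

*(a) Each $\mathcal H_j$ lies in a linear space of dimension $V\ge1$, and $\delta_0=V/n$.*

*(b) For every probability measure $\mu$ and $u>0$, each $\mathcal H_j$ has a $u$-net in $L_2(\mu)$ of size at most $e^{H(u)}$, where $H$ is nonincreasing, $H(u)\ge\log(e+2/u)$, and $\delta_0>0$ satisfies $\int_0^{\sqrt{\delta_0}}\sqrt{H(u)}\,du\le\sqrt n\,\delta_0$.*

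For binary classes of VC dimension $V$, such as stumps or small trees, (b) gives $\delta_0$ of order $V\log(en)/n$. For entropy of order $u^{-p}$ with $0<p<2$, it gives $\delta_0$ of order $n^{-2/(2+p)}$. The latter case includes unit balls of Gaussian kernel spaces on bounded Euclidean domains.

**Theorem 1** *There exist constants $K_1,K_2>0$, depending only on $L$ and $\Lambda$, with the following property. Let $\delta>0$, $0<\rho\le1$ and*

$$\varepsilon:=\delta+K_1\frac{\log N\,\log(N/\rho)}{\rho^2n}.$$

*For every $P$ with complexity bound $\delta$, the deterministic procedure of Section 3 satisfies*

$$\mathbb E\|w(\hat f)-w(\hat f')\|_1\le\rho$$

*and*

$$\mathbb ER(\hat f)\le\min_{d\ge1}\big(r_d+K_2d\varepsilon\big).$$

By Jensen's inequality, the empirical map is within expected distance $\rho$ of the population map $\mathbb Ew(\hat f)$. This population map depends on $n$ and on the parameters of the procedure. The next theorem shows that it agrees with a sparse optimal map in whatever the data can determine.

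**Theorem 2** *In the setting of Theorem 1, suppose that $f_0\in\mathcal F_d$ minimizes $R$ over all aggregates. Let $|\cdot|_*\le\|\cdot\|_1$ be a seminorm on $\mathbb R^N$, and let $\gamma_*,\eta\ge0$ satisfy*

$$|w(f)-w(f_0)|_*\le\gamma_*\|f-f_0\|+\eta,\qquad f\in\mathcal F_{2d}.$$

*Then*

$$\mathbb E|w(\hat f)-w(f_0)|_*\le C\gamma_*\sqrt{d\varepsilon}+\eta+\rho^2.$$

For a partition of the areas into clusters $B$, take $|w|_*=\sum_B|\sum_{j\in B}w_j|$. The procedure does not use the partition, so the bound holds for all partitions. For the signed coefficients of [1], one can take $\gamma_*=\gamma(3d\wedge N)$ and $\eta=0$.

In the lower bounds we also allow randomized procedures whose two runs share a seed.

**Theorem 3** *Suppose also that $\ell$ is twice continuously differentiable on $[-1,1]$. There exist $c,N_0>0$, depending only on $\ell$, such that the following holds for all positive integers $n,d,V$, all $N\ge N_0\vee d^2$ and all $0<\rho\le1/50$.*

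*(a) There are classes $\mathcal H_j$ of linear dimension at most $V$ and a family $\mathcal P$ of distributions such that every procedure that is $\rho$-reproducible on $\mathcal P$ satisfies*

$$\sup_{P\in\mathcal P}\big(\mathbb ER(\hat f)-r_d\big)\ge c\left[d\Big(\frac Vn+\frac{\log^2N}{\rho^2n}\Big)\wedge\frac1d\right].$$

*(b) There are singleton classes and a family $\mathcal P$ such that every procedure with $\mathbb P\{\hat f\ne\hat f'\}\le\rho$ on $\mathcal P$ satisfies*

$$\sup_{P\in\mathcal P}\big(\mathbb ER(\hat f)-r_d\big)\ge c\left[\frac{d^2\log^2N}{\rho^2n}\wedge\frac1d\right].$$

To compare the bounds, assume the conditions of Theorem 3, let $\rho\ge1/N$, and suppose that

$$\psi:=\frac Vn+\frac{\log^2N}{\rho^2n}\le1.$$

Then the optimal rate of reproducible $d$-term aggregation is $d\psi$ for $d\le\psi^{-1/2}$.

The theorems also cover the whole convex hull. Maurey's argument, which samples $d$ terms of an aggregate independently, gives $r_d\le\inf_fR(f)+\max\ell''/(2d)$. Taking $d$ of order $\psi^{-1/2}$ shows that, for $N\ge n$, the optimal excess risk over all aggregates is of order $\sqrt\psi$. For singleton classes this is $\log N/(\rho\sqrt n)$. In the same setting, part (b) shows that exact replication forces an excess risk of order at least $(\log^2N/(\rho^2n))^{1/3}$.

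## 3 Boosting maps with two entropy penalties

Split the sample into halves of size $n$. On either half, write $\hat R(f):=P_n(\ell\bullet f)$ and $\hat r_d:=\min_{\mathcal F_d}\hat R$. Let $\mathrm{Ent}(p):=-\sum_ip_i\log p_i$.

**The first half chooses the sparsity.** For $u\in[A,2A]$, let $\hat d(u)$ be the smallest minimizer of $\hat r_d+ud\varepsilon$ over $d\in D$. Let $\hat q_d$ be the fraction of the interval $[A,2A]$ on which $\hat d(u)=d$. Only finitely many of these weights are nonzero. Averaging over $u$ is a deterministic counterpart of the random thresholds of [7].

**The second half chooses the map.** Fix $d\in D$. The set $w(\mathcal F_d)$ contains a $\rho/4$-net $\mathcal V_d$ in $\ell_1$ with

$$2\le|\mathcal V_d|\le N^d(1+8/\rho)^d.$$

For $v\in\mathcal V_d$, let $\hat f_{d,v}$ minimize $\hat R$ over

$$\mathcal F_{d,v}:=\{f\in\mathcal F_d:\|w(f)-v\|_1\le\rho/4\}.$$

Let $\hat Q_d=(\hat Q_{d,v})$ minimize, over probability vectors $Q$ on $\mathcal V_d$,

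$$\sum_vQ_v\hat R(\hat f_{d,v})-\frac{d\varepsilon}2\left(\frac{\mathrm{Ent}(Q)}{\log|\mathcal V_d|}+\frac{\mathrm{Ent}\big(\sum_vQ_vv\big)}{\log N}\right).\tag{3}$$

Both normalized entropies lie in $[0,1]$, and the sets $\mathcal F_{d,v}$ cover $\mathcal F_d$. Comparison with a point mass therefore gives

$$\sum_v\hat Q_{d,v}\hat R(\hat f_{d,v})\le\hat r_d+d\varepsilon.\tag{4}$$

**The output** is

$$\hat f:=\sum_{d\in D}\hat q_d\sum_{v\in\mathcal V_d}\hat Q_{d,v}\hat f_{d,v}.$$

The following lemma explains the choice of (3). Its proof compares regularized minimizers on neighboring samples, as in [11]. A similar pair of inner and outer entropies is used for Wasserstein barycenters in [12]. The variance bound (6) is a known type of estimate for empirical minima [13].

**Lemma 1** *Let $\mathcal V$ be a finite set of probability vectors. For $v\in\mathcal V$, let $\hat\phi_v$ minimize $P_n\phi$ over a fixed uniformly bounded class $\Phi_v$, and put $F_v:=P_n\hat\phi_v$. Given $t,\tau>0$, let the probability vector $Q$ minimize*

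$$\sum_vQ_vF_v-t\,\mathrm{Ent}(Q)-\tau\,\mathrm{Ent}\Big(\sum_vQ_vv\Big),$$

*and put $p:=\sum_vQ_vv$. Then*

$$\mathbb E\|p-p'\|_1^2\le\frac1{nt\tau}\,\mathbb E\sum_vQ_v(P+P_n)\hat\phi_v^2\tag{5}$$

*and*

$$\mathrm{Var}(F_v)\le\frac2n\,\mathbb E(P+P_n)\hat\phi_v^2.\tag{6}$$

**Proof.** Discard coordinates on which all $v\in\mathcal V$ vanish. The first entropy has infinite inward slope at the boundary of the simplex, and the second is concave. Hence all $Q_v$ are positive, and so are all $p_j$. The optimality conditions say that

$$F_v+t\log Q_v+\tau\sum_jv_j\log p_j$$

does not depend on $v$.

Replace the $i$th observation $Z_i$ by an independent copy $\tilde Z_i$, and mark the resulting quantities with a tilde. Subtract the two optimality conditions, multiply by $Q_v-\tilde Q_v$ and sum over $v$. With $J(x,y):=\sum_j(x_j-y_j)\log(x_j/y_j)$, this gives

$$tJ(Q,\tilde Q)+\tau J(p,\tilde p)=\sum_v(Q_v-\tilde Q_v)(\tilde F_v-F_v).\tag{7}$$

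Since $F_v$ and $\tilde F_v$ are minima,

$$\tilde F_v-F_v\le a_{iv}:=\frac{\hat\phi_v(\tilde Z_i)-\hat\phi_v(Z_i)}n,\qquad F_v-\tilde F_v\le\tilde a_{iv},$$

where $\tilde a_{iv}$ is obtained from $a_{iv}$ by exchanging $Z_i$ and $\tilde Z_i$ everywhere.

If $Q_v\ge\tilde Q_v$, the $v$th term on the right of (7) is at most

$$t\frac{(Q_v-\tilde Q_v)^2}{Q_v}+\frac{Q_va_{iv}^2}{4t}\le t(Q_v-\tilde Q_v)\log\frac{Q_v}{\tilde Q_v}+\frac{Q_va_{iv}^2}{4t}.$$

If $Q_v<\tilde Q_v$, the symmetric bound holds with $\tilde Q_v\tilde a_{iv}^2$. Thus $tJ(Q,\tilde Q)$ cancels from (7), leaving

$$J(p,\tilde p)\le\frac1{4t\tau}\sum_v\big(Q_va_{iv}^2+\tilde Q_v\tilde a_{iv}^2\big).$$

The two sums have the same expectation, and

$$\sum_i\mathbb E\big(a_{iv}^2\mid Z_1,\dots,Z_n\big)\le\frac2n(P+P_n)\hat\phi_v^2.\tag{8}$$

Therefore $\sum_i\mathbb EJ(p,\tilde p)$ is at most the right side of (5).

The Cauchy–Schwarz inequality gives, for probability vectors $x,y$,

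$$\|x-y\|_1^2\le4\sum_j(\sqrt{x_j}-\sqrt{y_j})^2\le J(x,y).$$

Applying the Efron–Stein inequality [14] to each $\sqrt{p_j}$, we obtain

$$\mathbb E\|p-p'\|_1^2\le8\sum_j\mathrm{Var}(\sqrt{p_j})\le4\sum_i\sum_j\mathbb E\big(\sqrt{p_j}-\sqrt{\tilde p_j}\big)^2\le\sum_i\mathbb EJ(p,\tilde p).$$

This proves (5). The Efron–Stein inequality also gives $\mathrm{Var}(F_v)\le\sum_i\mathbb E(\tilde F_v-F_v)_+^2$, and (6) follows from (8). ∎

## 4 Proofs of the upper bounds

The sets $\mathcal F_k$ need not be convex, but their midpoints belong to $\mathcal F_{2k}$. This is enough for the usual localization argument. For $s\le k$ in $D$, put

$$b_{s,k}:=\frac{r_s-r_{2k}}A+k\delta+\xi.$$

**Lemma 2** *For $s\le k$ in $D$ and $f\in\mathcal F_k$,*

$$|(\hat r_s-\hat r_k)-(r_s-r_k)|\le2b_{s,k},\tag{9}$$

$$R(f)-r_k\le2(\hat R(f)-\hat r_k)+4b_{s,k},\tag{10}$$

$$(P+P_n)(\ell\bullet f-\ell\bullet g_s)^2\le C\big(\hat R(f)-\hat r_k+b_{s,k}\big).\tag{11}$$

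**Proof.** Since $(f+g_s)/2\in\mathcal F_{2k}$ and $r_k\le r_s$, inequality (1) gives

$$\Lambda\|f-g_s\|^2\le\tfrac12(R(f)-r_k)+r_s-r_{2k}.\tag{12}$$

Substituting into (2),

$$|\hat R(f)-\hat R(g_s)-(R(f)-r_s)|\le\tfrac12(R(f)-r_k)+b_{s,k}.$$

Use the upper estimate at $g_k$ and the lower estimate at an arbitrary $f\in\mathcal F_k$:

$$\hat r_k-\hat R(g_s)\le r_k-r_s+b_{s,k},$$

$$\hat R(f)-\hat R(g_s)\ge r_k-r_s+\tfrac12(R(f)-r_k)-b_{s,k}.$$

Subtraction gives (10). The two estimates also give $|\hat r_k-\hat R(g_s)-(r_k-r_s)|\le b_{s,k}$. Combining this with its case $k=s$, and using $b_{s,s}\le b_{s,k}$, gives (9).

By (2), the left side of (11) is at most $L^2\big((2+\Lambda/A)\|f-g_s\|^2+k\delta+\xi\big)$. Now apply (12), (10) and $r_s-r_{2k}\le Ab_{s,k}$. ∎

**Proof of Theorem 1.** Take $K_1\ge5$, so that $\varepsilon\ge\delta$ and $n\varepsilon\ge2/\rho^2$. Unless stated otherwise, $\xi$ and $\hat r_d$ refer to the first half of the sample. Call $d$ *selected* if $d=\hat d(u)$ for some $u\in[A,2A]$.

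*Selected levels.* Define the finite deterministic numbers

$$G_d:=\sup_{k\in D,\ k\ge d}\frac{r_d-r_k}k.$$

If $d$ is selected and $k\ge d$, then $\hat r_d-\hat r_k\le2Ak\varepsilon$. By (9),

$$r_d-r_k\le(2A+2)k\varepsilon+\frac4AkG_d+2\xi.$$

Divide by $k$ and take the supremum. Since $A=200$, every selected $d$ satisfies

$$G_d\le3A\varepsilon+\frac{3\xi}d,\qquad\frac{r_d-r_{2d}}A\le6d\varepsilon+\frac{6\xi}A.\tag{13}$$

*Risk.* Let $\bar r_d:=\mathbb E\sum_v\hat Q_{d,v}R(\hat f_{d,v})$. Apply (4) and (10), with $s=k=d$, to the second half and take expectations:

$$\bar r_d\le r_d+10d\varepsilon+\frac4A(r_d-r_{2d}).$$

If $d$ is selected, (13) gives $\bar r_d\le r_d+34d\varepsilon+\xi$.

Fix $s\in D$ and a selected $d$. If $s\ge d$, then $r_d\le r_s+sG_d\le r_s+3As\varepsilon+3s\xi$. If $s<d$, then (9) and (13) give

$$100d\varepsilon\le A(d-s)\varepsilon\le\hat r_s-\hat r_d\le2(r_s-r_d)+14d\varepsilon+3\xi,$$

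and hence

$$r_d\le r_s-43d\varepsilon+2\xi.\tag{14}$$

In both cases $\bar r_d\le r_s+634s\varepsilon+4s\xi$. By convexity of $R$ and independence of the halves,

$$\mathbb ER(\hat f)\le\mathbb E\sum_d\hat q_d\sum_v\hat Q_{d,v}R(\hat f_{d,v})=\mathbb E\sum_d\hat q_d\bar r_d\le r_s+638s\varepsilon.\tag{15}$$

Rounding an arbitrary sparsity up to an element of $D$ proves the risk bound.

*Stability within a level.* Let $D_0:=\{d\in D:G_d\le(3A+3)\varepsilon\}$. By (13), all selected levels belong to $D_0$ on the event $\{\xi\le\varepsilon\}$. Its complement has probability at most $1/(n\varepsilon)$. On either half of the sample,

$$\mathbb Eb_{d,k}\le9k\varepsilon,\qquad d\in D_0,\ k\ge d.\tag{16}$$

Put $p_d:=\sum_v\hat Q_{d,v}v$. Subtracting $\hat R(g_d)$ from every risk in (3) does not change the minimizer. We may therefore apply Lemma 1 with

$$\Phi_v=\{\ell\bullet f-\ell\bullet g_d:f\in\mathcal F_{d,v}\},\qquad t=\frac{d\varepsilon}{2\log|\mathcal V_d|},\qquad\tau=\frac{d\varepsilon}{2\log N}.$$

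For $d\in D_0$, inequalities (4), (11) and (16) bound the expectation on the right of (5) by $Cd\varepsilon$. Thus

$$\mathbb E\|p_d-p_d'\|_1^2\le C\frac{\log N\log|\mathcal V_d|}{nd\varepsilon}\le C\frac{\log N\log(N/\rho)}{n\varepsilon}\le\frac{C\rho^2}{K_1}.\tag{17}$$

*Stability of the level weights.* Let $d\in D_0$ and $k\ge d$. By (6), (11) and (16), the variance of $\hat r_k-\hat R(g_d)$ is at most $Ck\varepsilon/n$. Hence $W_{d,k}:=\hat r_d-\hat r_k$ satisfies

$$\mathbb E|W_{d,k}-W_{d,k}'|\le C\sqrt{k\varepsilon/n}.$$

Suppose that $\{\hat d(u),\hat d'(u)\}=\{d,k\}$ with $d<k$. Then $u(k-d)\varepsilon$ lies between $W_{d,k}$ and $W_{d,k}'$. Also, $\|\hat q-\hat q'\|_1$ is at most twice the fraction of $u$ on which the two selections differ. Summing over dyadic levels,

$$\mathbb E\|\hat q-\hat q'\|_1\le\frac4{n\varepsilon}+2\sum_{d\in D_0}\ \sum_{k\in D,\ k>d}\frac{\mathbb E|W_{d,k}-W_{d,k}'|}{A(k-d)\varepsilon}\le\frac C{\sqrt{n\varepsilon}}.\tag{18}$$

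*Conclusion.* The map $w(\hat f)$ is within $\rho/4$ of $\sum_d\hat q_dp_d$. Consequently,

$$\|w(\hat f)-w(\hat f')\|_1\le\frac\rho2+\|\hat q-\hat q'\|_1+\sum_d\hat q_d\|p_d-p_d'\|_1.$$

Levels outside $D_0$ contribute at most $2/(n\varepsilon)$ to the expectation of the last sum. The weights $\hat q$ are independent of $(p_d,p_d')$. By (17) and (18), the expected distance is at most $\rho/2+C\rho/\sqrt{K_1}$, which is at most $\rho$ for large enough $K_1$. ∎

**Proof of Theorem 2.** Choose $s\in D$ with $d\le s<2d$. Then $r_k=R(f_0)$ for all $k\ge s$. By (14), no level above $s$ is selected on $\{\xi\le\varepsilon\}$. On this event,

$$|w(\hat f)-w(f_0)|_*\le\eta+\gamma_*\sum_k\hat q_k\sum_v\hat Q_{k,v}\|\hat f_{k,v}-f_0\|.$$

By (1), every aggregate $f$ satisfies $2\Lambda\|f-f_0\|^2\le R(f)-R(f_0)$. The Cauchy–Schwarz inequality and (15) therefore bound the expectation of the double sum by $C\sqrt{d\varepsilon}$. The event $\{\xi>\varepsilon\}$ contributes at most $2/(n\varepsilon)\le\rho^2$. ∎

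**Proof of Proposition 1.** We use two standard facts. Consider a class of functions with $|\phi|\le1$ and $P\phi^2\le r^2$, and put $Z:=\sup_\phi|(P_n-P)\phi|$.

- By Talagrand's inequality [14], $Z\le C(\mathbb EZ+r\sqrt{y/n}+y/n)$ with probability at least $1-e^{-y}$.
- If the uniform $L_2$-entropy of the class is at most $H_0$, then $\mathbb EZ\le C\big(I/\sqrt n+I^2/(nr^2)\big)$, where $I:=\int_0^r\sqrt{1+H_0(u)}\,du$ [15].

Fix $s\le k$ in $D$ and one of the $N^k$ choices of areas for the terms of $f$. Let $\phi_f$ be one of the two functions appearing in (2). It is pointwise a Lipschitz function of $f-g_s$ that vanishes at zero. Let $Z(r)$ be the supremum of $|(P_n-P)\phi_f|$ over these $f$ with $\|f-g_s\|\le r$. We claim that

$$\mathbb EZ(r)\le Cr\sqrt{k\delta_0}\qquad\text{for }r^2\ge k\delta_0.$$

In case (a), $f-g_s$ lies in a space of dimension at most $kV+1$, and the claim follows by symmetrization and contraction. In case (b), covering the $k$ terms and their weights gives a $2u$-net of size at most $e^{2kH(u)}$. Since $H$ is nonincreasing, $\int_0^r\sqrt H\le r\sqrt{n\delta_0}$ for $r^2\ge\delta_0$. The claim then follows from the second fact.

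In both cases $n\delta_0\ge1$. For $y\ge0$, put

$$x:=k\Big(\delta_0+\frac{\log N}n\Big)+\frac yn.$$

For each integer $i\ge0$, the first fact gives $Z(2^i\sqrt x)\le C(i+3)2^ix$, except with probability $e^{-(i+3)nx}$. Since $nx\ge k+k\log N+y$, these probabilities sum to at most $e^{-y}$ over $i,k,s$, the choices of areas and the two forms of $\phi_f$.

Outside the exceptional events, take the smallest $i$ with $\|f-g_s\|\le2^i\sqrt x$. This gives

$$|(P_n-P)\phi_f|\le\frac\Lambda A\|f-g_s\|^2+C_1x$$

for a constant $C_1\ge1$. With $\delta=C_1(\delta_0+n^{-1}\log(C_1N))$, we get $\xi\le C_1(y-\log C_1)_+/n$ with probability at least $1-e^{-y}$. Integrating gives $\mathbb E\xi\le1/n$. ∎

## 5 Proofs of the lower bounds

We show that a reproducible statistic cannot be strongly correlated with the parameter. Differentiating an acceptance probability is an idea from [7], and a cubic potential is used for pointwise replicability in [16]. We need a bound that is linear in the instability, so that it can be summed over all entries of a map. In this section, $|\cdot|$ is the Euclidean norm.

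**Lemma 3** *Consider a positive, continuously differentiable model on a finite sample space, indexed by $\theta\in[-a,a]^M$, whose Fisher information matrix has norm at most $\mathcal I$. Let $\theta$ be uniform on the cube. Let $T,T'$ be the values of a real statistic on two samples that are independent given $\theta$. For every $z\in\mathbb R^M$,*

$$\mathbb E\,T\langle z,\theta\rangle\le\big(a\|z\|_1+a^2|z|\sqrt{\mathcal I}\big)\,\mathbb E|T-T'|.$$

**Proof.** Since $\mathbb E\theta=0$, we may add a constant and assume $T\ge0$. Both sides are then integrals over $y>0$ of the corresponding expressions for $\mathbf 1\{T>y\}$. So it suffices to treat $T\in\{0,1\}$.

Put $p(\theta):=\mathbb E_\theta T$, so that $\mathbb E|T-T'|=2\mathbb E\,p(1-p)$. The Cramér–Rao inequality gives $|\nabla p|\le\sqrt{\mathcal I}/2$. The function $g:=3p^2-2p^3$ therefore satisfies

$$|p-g|\le p(1-p),\qquad|\nabla g|\le3\sqrt{\mathcal I}\,p(1-p).$$

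Integration by parts gives, for any continuously differentiable $g$,

$$\mathbb E\,g(\theta)\theta_i=\mathbb E\,\frac{a^2-\theta_i^2}2\,\partial_ig(\theta).\tag{19}$$

Writing $p=(p-g)+g$, we obtain

$$\mathbb E\,p\langle z,\theta\rangle\le\Big(a\|z\|_1+\tfrac32a^2|z|\sqrt{\mathcal I}\Big)\mathbb E\,p(1-p).\qquad∎$$

**Proof of Theorem 3.** We will choose an integer $m\ge1$ and a number $0<a\le1/(2d)$. Let $X=(i,\sigma)$ be uniform on $\{1,\dots,m\}\times\{-1,1\}^d$. For a $d\times m$ matrix $\theta$, put

$$f_\theta(i,\sigma):=\sum_{b=1}^d\sigma_b\theta_{bi},\qquad\text{so that}\qquad\|f_\theta\|^2=|\theta|^2/m.$$

For $\theta\in[-a,a]^{d\times m}$, define $P_\theta$ by

$$P_\theta\{Y=1\mid X\}=\pi(f_\theta(X)),\qquad\pi(u):=\frac{\ell'(-u)}{\ell'(u)+\ell'(-u)}.$$

Let $\mathcal P$ be this family. On $[-1/2,1/2]$ we have $\ell'<0$, so $\pi$ is continuously differentiable and bounded away from $0$ and $1$. Hence the Fisher information of the whole sample has norm at most $\mathcal I=C_0n/m$, where $C_0$ depends only on $\ell$.

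The choice of $\pi$ makes $f_\theta(X)$ minimize the conditional $\ell$-risk. By (1) and Taylor's formula, every $f$ with values in $[-1,1]$ satisfies

$$2\Lambda\|f-f_\theta\|^2\le R(f)-R(f_\theta)\le\tfrac12\max\ell''\,\|f-f_\theta\|^2.\tag{20}$$

All local classifiers will have the form $d\cdot f_z$, where $z\in[-a,a]^{d\times m}$ has at most one nonzero row. Their values lie in $[-1/2,1/2]$. We use two collections of classes, repeating a class if necessary to reach $N$.

- *Singleton classes.* Take one class for each choice of a row and of entries in that row from the grid $\{-a,-a+2a/q,\dots,a\}$. Here $q$ is a fixed integer with $q^2\ge3\max\ell''/\Lambda$. Let $m$ be the largest integer with $d(q+1)^m\le N$. Since $N\ge N_0\vee d^2$, we have $m\ge c\log N$.
- *Classes of dimension $V$.* Take $m=V$, and one class for each row, containing all $z$ supported on that row.

In the first collection, rounding $\theta$ to the grid gives a $d$-term aggregate within squared distance $da^2/q^2$ of $f_\theta$. In the second, $f_\theta\in\mathcal F_d$. By (20), in both cases

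$$r_d-R(f_\theta)\le\Lambda da^2/6.\tag{21}$$

Every aggregate has the form $\hat f=f_{\hat\theta}$. Let $\theta$ be uniform on the cube, so that $\mathbb E|\theta|^2=dma^2/3$. Suppose that $\hat\theta$, or its projection onto the cube, satisfies

$$\mathbb E\langle\hat\theta,\theta\rangle\le dma^2/12.\tag{22}$$

Projection does not increase the distance to $\theta$, so in either case $\mathbb E|\hat\theta-\theta|^2\ge dma^2/6$. Then (20) and (21) give

$$\sup_{P\in\mathcal P}\big(\mathbb ER(\hat f)-r_d\big)\ge\Lambda da^2/6.\tag{23}$$

It remains to verify (22) for three choices of $a$. For a randomized procedure, we apply Lemma 3 conditionally on the seed and then average.

*Reproducible maps.* Use the singleton classes. Then $\hat\theta=d\sum_jw(\hat f)_jz_j$, where $\|z_j\|_1\le ma$ and $|z_j|\le a\sqrt m$. Apply Lemma 3 to each entry of the map and sum:

$$\mathbb E\langle\hat\theta,\theta\rangle\le\rho\,dma^2\Big(1+\frac{a\sqrt{C_0n}}m\Big).$$

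Thus (22) holds for

$$a=\frac m{50\rho\sqrt{C_0n}}\wedge\frac1{2d}.$$

*Local training.* Use the classes of dimension $V$, and project $\hat\theta$ onto the cube. By (19) and the Cramér–Rao inequality, each coordinate contributes at most $a^3\sqrt{\mathcal I}/2$ to $\mathbb E\langle\hat\theta,\theta\rangle$. Thus (22) holds for every procedure when

$$a=\frac16\sqrt{\frac V{C_0n}}\wedge\frac1{2d}.$$

Choosing the construction with the larger $a$ and applying (23) proves (a).

*Exact replication.* Use the singleton classes, and project $\hat\theta$ onto the cube. For a fixed seed, $\hat\theta$ takes finitely many values $z$, each with $\|z\|_1\le dma$ and $|z|\le a\sqrt{dm}$. The statistics $T_z:=\mathbf 1\{\hat\theta=z\}$ satisfy $\sum_z|T_z-T_z'|\le2\cdot\mathbf 1\{\hat f\ne\hat f'\}$. Lemma 3 gives

$$\mathbb E\langle\hat\theta,\theta\rangle\le2\rho\,dma^2\Big(1+\frac{a\sqrt{C_0n}}{m\sqrt d}\Big).$$

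Thus (22) holds for

$$a=\frac{m\sqrt d}{50\rho\sqrt{C_0n}}\wedge\frac1{2d},$$

and (23) proves (b). ∎

The argument for reproducible maps does not use the signs of the weights. It therefore also applies when reproducibility is required only of the signed coefficients of [1].

## 6 Future goals

The main remaining problem is computation. Like penalization by the number of nonzero coefficients, our procedure searches over subsets of areas. It would be useful to know for which families of classifiers a boosting algorithm attains the same rate.

Two statistical questions also remain. Our map is an average of sparse maps and need not be sparse, and we do not know how small its support can be at the optimal rate. The distributions that force the factor $\log^2N$ have an optimal aggregate that is approximately sparse. The rate might be smaller if accuracy were required only when the optimal aggregate is exactly sparse.
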